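\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[numbers,square]{natbib}

\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\title{\bf Proving Asymptotic Normality of Quantile Granger Causality Estimators Using Finitely Many Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Financial networks that describe tail risk can be estimated by Lasso penalized quantile regression on lagged stock returns. Karpman, Lahiry, Mukherjee and Basu showed that these quantile Granger causality (QGC) estimators are asymptotically normal. The shortest existing route to such a result expands the objective function to second order, makes the expansion uniform by a convexity lemma, and then compares minimizers. We give a proof of the full theorem that needs none of these three steps. It applies the subgradient inequality at finitely many nonrandom points and completes a square. No preliminary consistency argument is required, and the only non-elementary input is the martingale central limit theorem, which the earlier proofs also use.
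\end{abstract}

\section{Introduction}\label{sec:intro}

Links between financial firms may be visible only when returns are unusually low or high. To detect them, \citet{karpman} regress a quantile of each firm's return on the lagged returns of all $p$ firms, with an optional Lasso penalty. Their main theorem says that, for fixed $p$ and a penalty of order $o(n^{-1/2})$, the estimated coefficients are asymptotically normal. The obstacle in proving it is that the score of a quantile regression is a step function, and so has no Taylor expansion.

Two ways around this obstacle are standard. The first shows that the score is approximately linear, uniformly on bounded sets \citep{jureckova}; monotonicity can supply the uniformity \citep{brown,ritov}. The second shows that the objective is approximately quadratic, and obtains uniformity from convexity \citep{pollard,niemiro,hjort,knight}. The second method has been applied to autoregressions \citep{pollard,koenkerxiao} and to the Lasso \citep{knightfu}, and it is the one used in \citep{karpman}. Its simplest form known to us is that of \citet{hjort}, and recent work continues to rely on it \citep{brunel,arellano,chiang}.

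Our starting point is that no uniform approximation is needed. The subgradient inequality at a \emph{nonrandom} point already confines the estimator to a half-space, and finitely many such half-spaces locate it to any prescribed accuracy. Two older ideas lie behind this. One is the device of \citet{minty}, in which a monotone map is evaluated at test points rather than at the unknown solution. The other is the proof by \citet{ghosh} of the weak Bahadur representation of a sample quantile, which uses only fixed points and tightness, but relies on the ordering of the real line. Our contribution is the short argument in Step 4 below, which combines these ideas in any dimension. We have not seen it elsewhere. The other steps are routine calculations, and we give them in full.

Section \ref{sec:method} compares the two methods of proof. Section \ref{sec:theory} states and proves the theorem, and can be read on its own. The supplement settles two points about the wording of the assumptions.

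\section{Methods}\label{sec:method}

In this informal section, $\hat v$ is the standardized estimation error and $w$ is an asymptotically normal martingale sum. The aim of either method is to show that $\hat v-w$ is small.

\subsection{Background: The Convexity Argument}

One first shows, usually through Knight's integral identity, that the recentered objective is close to a multiple of $\|v\|^2/2-w'v$ at each fixed $v$. Next, the convexity lemma \citep[Lemma 1]{hjort} makes this approximation uniform on compact sets. That lemma is proved either by bounding a convex function from above and below between the points of a grid \citep{pollard}, or by diagonal subsequences and Theorem 10.8 of \citet{rockafellar}. Finally, a second lemma \citep[Lemma 2]{hjort} uses the approximation on a whole sphere around $w$ to trap $\hat v$ inside it.

\subsection{Method: Subgradients at Fixed Points}

At each fixed $v$ the score is close to $v-w$. If the two were equal, and there were no penalty, the subgradient inequality would read
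\[
(v-w)'(\hat v-v)\le 0 .
\]
This says that $v$ lies outside the open ball whose diameter is the segment from $w$ to $\hat v$. But \emph{a ball that misses a fine grid is small}. If we first shorten the segment to length at most one, the ball stays near $w$, and a finite grid suffices. We never have to control the score or the objective between grid points.

\section{Asymptotic Analysis}\label{sec:theory}

Throughout, $p$ is fixed and $n\to\infty$.

\medskip
\textit{Notations}. Let $\{x_t\}_{t\ge1}$ be a centered stationary process in $\R^p$; covariance stationarity is enough. Put $\F_t=\sigma(x_1,\dots,x_t)$. The check loss is $\rho_\tau(u)=u(\tau-\ind\{u\le0\})$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. We write $\Rightarrow$ for convergence in distribution and $o_\Pb(1)$ for a term that tends to zero in probability.

\medskip
Fix $i\in\{1,\dots,p\}$ and $\tau\in(0,1)$, and let $y_t=x_{i,t+1}$. The assumptions of \citep{karpman} are as follows.
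\begin{enumerate}
\item[(A1)] $y_t=x_t'\beta^*+\xi_t$, where the innovations $\xi_t$ are i.i.d.\ with distribution function $F$ and density $f=F'$, and where $F^{-1}(\tau)=0$ and $f(0)>0$.
\item[(A2)] The matrix $\Omega_0=\E[x_tx_t']$ is nonsingular.
\item[(A3)] For all $j,\ell$, the series $\{x_{j,t}x_{\ell,t}\}$ has an autocovariance function $\gamma_{j\ell}$ with $\sum_{k\ge1}|\gamma_{j\ell}(k)|<\infty$.
\end{enumerate}

We read these assumptions as the proof in \citep{karpman} does. In (A1), the innovation $\xi_t$ is independent of $\F_t$. The theorem is false if this is simply omitted (Appendix \ref{app:innov}). In (A3), the variance $\gamma_{j\ell}(0)$ is finite, so $x_t$ has bounded fourth moments. For strictly stationary processes this can be dropped (Appendix \ref{app:moments}).

We use the martingale central limit theorem in the following form \citep[Corollary 3.1]{hall}. Let $X_{nt}$, $t\le n$, be square integrable and $\F_{t+1}$-measurable, with $\E[X_{nt}|\F_t]=0$. Suppose that $\sum_t\E[X_{nt}^2|\F_t]$ tends in probability to a constant $\sigma^2$, and that $\sum_t\E[X_{nt}^2\ind\{|X_{nt}|>\epsilon\}]\to0$ for each $\epsilon>0$. Then $\sum_tX_{nt}\Rightarrow N(0,\sigma^2)$.

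\begin{theorem}[Karpman, Lahiry, Mukherjee and Basu]\label{thm:main}
Assume (A1)--(A3), and let $0\le\lambda_n=o(n^{-1/2})$. Then any measurable choice of
\[
\hat\beta\in\argmin_{\beta\in\R^p}\left[\frac1n\sum_{t=1}^n\rho_\tau(y_t-x_t'\beta)+\lambda_n\|\beta\|_1\right]
\]
satisfies
\[
\hat v_n:=\sqrt n\,f(0)\,\Omega_0^{1/2}(\hat\beta-\beta^*)\Rightarrow N(0,\tau(1-\tau)I_p).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $z_t=\Omega_0^{-1/2}x_t$. For $v\in\R^p$ define
\[
\beta(v)=\beta^*+\frac{\Omega_0^{-1/2}v}{f(0)\sqrt n},\qquad
a_t(v)=\frac{z_t'v}{f(0)\sqrt n},\qquad
S_n(v)=\frac1{\sqrt n}\sum_{t=1}^nz_t\big(\ind\{\xi_t\le a_t(v)\}-\tau\big),
\]
and put $w_n=-S_n(0)$. Then $\hat\beta=\beta(\hat v_n)$ and $y_t-x_t'\beta(v)=\xi_t-a_t(v)$. Below, $v$ is always nonrandom and $a_t$ stands for $a_t(v)$. Note that $F(0)=\tau$ and that $\xi_t$ is $\F_{t+1}$-measurable.

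We need two facts about the regressors. The $(j,\ell)$ entry of $n^{-1}\sum_tx_tx_t'$ has variance at most $2n^{-1}\sum_{k\ge0}|\gamma_{j\ell}(k)|$, so
\begin{equation}\label{eq:lln}
\Sigma_n:=\frac1n\sum_{t=1}^nz_tz_t'=I_p+o_\Pb(1).
\end{equation}
Also, if $h$ is bounded, measurable and continuous at $0$, with $h(0)=0$, then
\begin{equation}\label{eq:small}
\sup_t\E\big[\|z_t\|^2|h(a_t)|\big]\to0 .
\end{equation}
Indeed, $h(a_t)\to0$ uniformly on $\{\|z_t\|\le K\}$, while $\sup_t\E[\|z_t\|^2\ind\{\|z_t\|>K\}]\to0$ as $K\to\infty$ because the fourth moments are bounded.

\medskip
\noindent\textbf{Step 1: The score at zero.}
The summands $X_{nt}=f(0)a_t(\tau-\ind\{\xi_t\le0\})$ of $v'w_n$ are martingale differences. Their conditional variances add up to $\tau(1-\tau)v'\Sigma_nv$. The Lindeberg condition follows from \eqref{eq:small} with $h(a)=\ind\{f(0)|a|>\epsilon\}$. By \eqref{eq:lln}, the martingale central limit theorem and the Cram\'er--Wold device,
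\begin{equation}\label{eq:clt}
w_n\Rightarrow N(0,\tau(1-\tau)I_p).
\end{equation}

\noindent\textbf{Step 2: The score at a fixed point.}
Since $F$ is bounded and $F'(0)=f(0)>0$, we can write $F(a)-\tau=f(0)a(1+g(a))$, where $g$ is bounded and continuous at $0$, with $g(0)=0$. Let
\[
e_t=\ind\{\xi_t\le a_t\}-\ind\{\xi_t\le0\}-(F(a_t)-\tau).
\]
Then $\E[e_t|\F_t]=0$, $\E[e_t^2|\F_t]\le|F(a_t)-\tau|$, and
\[
S_n(v)+w_n=\Sigma_nv+\frac1n\sum_{t=1}^ng(a_t)z_tz_t'v+\frac1{\sqrt n}\sum_{t=1}^nz_te_t .
\]
The middle term tends to zero in $L^1$ by \eqref{eq:small} with $h=g$. The last term has orthogonal summands, so it tends to zero in $L^2$ by \eqref{eq:small} with $h=F-\tau$. Hence
\begin{equation}\label{eq:linear}
S_n(v)=v-w_n+o_\Pb(1).
\end{equation}

\noindent\textbf{Step 3: The subgradient inequality.}
Because $\rho_\tau(s)=\max\{\tau s,(\tau-1)s\}$, we have $\rho_\tau(s)-\rho_\tau(u)\ge(\tau-\ind\{u\le0\})(s-u)$ for all real $s,u$. This inequality, followed by the minimality of $\hat\beta$ and the triangle inequality, gives
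\[
\frac{S_n(v)'(\hat v_n-v)}{f(0)}
\le\sum_{t=1}^n\big[\rho_\tau(\xi_t-a_t(\hat v_n))-\rho_\tau(\xi_t-a_t)\big]
\le n\lambda_n\|\hat\beta-\beta(v)\|_1 .
\]
The right side is at most a constant times $\sqrt n\lambda_n\|\hat v_n-v\|$, and $\sqrt n\lambda_n\to0$. So by \eqref{eq:linear}, for each $v$ there is a nonnegative $r_n(v)=o_\Pb(1)$ such that
\begin{equation}\label{eq:minty}
(v-w_n)'(\hat v_n-v)\le r_n(v)\,\|\hat v_n-v\| .
\end{equation}

\noindent\textbf{Step 4: Completing the square.}
Write $\hat v_n-w_n=c_nd_n$ with $c_n=\max\{1,\|\hat v_n-w_n\|\}$, so that $\|d_n\|=\min\{1,\|\hat v_n-w_n\|\}$. Substitute $\hat v_n-v=c_nd_n-(v-w_n)$ in \eqref{eq:minty} and divide by $c_n\ge1$ to get
\[
(v-w_n)'d_n\le\|v-w_n\|^2+r_n(v)\big(1+\|v-w_n\|\big).
\]
Equivalently,
\begin{equation}\label{eq:square}
\tfrac14\|d_n\|^2\le\big\|v-(w_n+\tfrac12d_n)\big\|^2+r_n(v)\big(1+\|v-w_n\|\big).
\end{equation}
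Fix $\epsilon\in(0,1)$ and $K>0$, and choose a finite set $T\subset\R^p$ that comes within $\epsilon/4$ of every point of norm at most $K+1$. Since $T$ is finite, $R_n:=\max_{v\in T}r_n(v)(1+\|v\|+K)=o_\Pb(1)$. If $\|w_n\|\le K$, then some $v\in T$ is within $\epsilon/4$ of $w_n+\frac12d_n$, and \eqref{eq:square} gives $\frac14\|d_n\|^2\le\epsilon^2/16+R_n$. Therefore
\[
\Pb(\|\hat v_n-w_n\|>\epsilon)=\Pb(\|d_n\|>\epsilon)\le\Pb(\|w_n\|>K)+\Pb(R_n>3\epsilon^2/16).
\]
Let $n\to\infty$ and then $K\to\infty$. Since $w_n$ is tight by \eqref{eq:clt}, we obtain $\hat v_n=w_n+o_\Pb(1)$. The theorem now follows from \eqref{eq:clt} and Slutsky's lemma.
\end{proof}

\section{Conclusion}

Asymptotic normality of QGC estimators follows from the behavior of the score at finitely many fixed points. Compared with the convexity argument, a difference of two indicators replaces the integral remainder in Knight's identity, and the single inequality \eqref{eq:square} replaces both the convexity lemma and the lemma on nearness of minimizers. The proof also yields the Bahadur representation $\hat v_n=w_n+o_\Pb(1)$.

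Step 4 uses nothing about quantiles or time series. It applies to any random vectors that satisfy \eqref{eq:minty} with $w_n$ tight, and so it can be reused for other convex estimation problems in fixed dimension. It gives no rate for the remainder. Since the size of $T$ is exponential in $p$, networks of growing dimension would call for quantitative bounds on $r_n(v)$.

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\noindent Neither appendix is used in the proof above.

\appendix
\section{The Innovation Condition in (A1)}\label{app:innov}

The proof in \citep{karpman} takes $F$ to be the conditional distribution function of $\xi_t$ given $\F_t$, which is the same as taking $\xi_t$ independent of $\F_t$. It is not enough that the $\xi_t$ be i.i.d. Let $\xi_0,\xi_1,\dots$ be independent standard normal variables, and take $x_t=(\xi_{t-1},\xi_t)'$, $i=1$, $\tau=1/2$ and $\beta^*=0$. Then $y_t=\xi_t$, $\Omega_0=I_2$, and $\gamma_{j\ell}(k)=0$ for $k\ge2$, so every other requirement is met. However, $y_t=x_{2,t}$. With $\lambda_n=0$ and $n\ge2$ we therefore have $\hat\beta=(0,1)'\ne\beta^*$ almost surely.

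\section{Strictly Stationary Processes Without Fourth Moments}\label{app:moments}

Suppose that $\{x_t\}$ is strictly stationary with finite second moments, and that the covariances in (A3) are assumed to exist only at lags $k\ge1$. Theorem \ref{thm:main} still holds. Fourth moments entered only through \eqref{eq:lln} and \eqref{eq:small}. The argument for \eqref{eq:small} remains valid, because $\delta_K:=\E[\|x_t\|^2\ind\{\|x_t\|>K\}]$ does not depend on $t$ and tends to zero as $K\to\infty$.

For \eqref{eq:lln}, use the Frobenius inner product and norm. Let $A_t=x_tx_t'$ and $B_t=A_t\ind\{\|x_t\|\le K\}$, with averages $\bar A_n$ and $\bar B_n$ over $t\le n$. Then $\E\|\bar A_n-\bar B_n\|\le\delta_K$ and $\|B_t\|\le K^2$. Since $\langle A_s,A_t\rangle=(x_s'x_t)^2\ge0$, for $s\ne t$ we have
\[
\E\langle B_s,B_t\rangle\le\E\langle A_s,A_t\rangle=\|\Omega_0\|^2+\sum_{j,\ell}\gamma_{j\ell}(|t-s|).
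\]
Thus $\E\|\bar B_n\|^2\le\|\Omega_0\|^2+o(1)$ for fixed $K$, and
\[
\E\|\bar B_n-\Omega_0\|^2=\E\|\bar B_n\|^2-\|\Omega_0\|^2+2\langle\Omega_0,\E[\bar A_n-\bar B_n]\rangle\le2\|\Omega_0\|\delta_K+o(1).
\]
Hence $\limsup_n\E\|\bar A_n-\Omega_0\|\le\delta_K+(2\|\Omega_0\|\delta_K)^{1/2}$. Letting $K\to\infty$ gives \eqref{eq:lln}.

\end{document}
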